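# On the ordered anti-Weber problem with perturbed weights for any norm in $\mathbb{R}^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ordered anti-Weber problem asks for a point of a polygon with $m$ vertices that maximizes a non-negative combination of the sorted weighted distances to $n$ sites. Its known dominating set has $\mathcal O(mn^2+n^4)$ points for the usual norms, and may be infinite for others. We assume that the logarithms of the weights are independent and have $\phi$-Lipschitz log-densities. All other data are arbitrary and fixed in advance. For every norm, the dominating set then has expected size $\mathcal O(\phi mn^2+\phi^2n^4)$. The expected number of strict local maxima in the plane is only $\mathcal O(\phi^2n^3)$, up to factors logarithmic in $n$ and in the spread of the sites. The exponents 4 and 3 are best possible. For every norm, a branch-and-bound algorithm finds the optimum to $L$ bits in expected polynomial time, counting real arithmetic operations and norm evaluations. For fixed polygonal, elliptical and $\ell_p$ norms ($p$ rational) and any $\varepsilon>0$, its expected time is $(\phi mn^2+\phi^2n^{7/2})\,n^{\varepsilon}L^{\mathcal O(1)}$.

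*Keywords:* Location theory; Obnoxious facilities; Ordered anti-Weber problem; Weighted bisectors; Smoothed analysis

## 1. Introduction

A planner who has to place an undesirable facility must decide how its effects spread, and how the effects on the various population centers are to be combined. The ordered anti-Weber problem leaves both decisions open. Dispersion is described by a norm, and the criterion by one coefficient for each position in the sorted list of weighted distances. The maxmin, maxisum, quantile and anticentrum problems are particular cases.

Saameño Rodríguez et al. [16] found a finite dominating set for the Euclidean problem. Guerrero García et al. [7] showed that the same construction, based on intersections of weighted bisectors, contains an optimal solution for any norm. For usual norms they obtain $\mathcal O(mn^2+n^4)$ candidates, and they report a rapid growth of the running time with $n$. For other norms the set need not be finite. Lozano, Mesa and Plastria [11] point out that two bisectors of a strictly convex norm can meet in infinitely many components. They give an $\mathcal O(sn^5)$ algorithm when any two bisectors meet at most $s$ times.

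The exact methods for the corresponding minimization problem also go through the subdivision induced by the bisectors (see Rodríguez-Chía et al. [15] and Nickel and Puerto [13]). In practice one uses subdivision methods such as those of Hansen et al. [9] or Drezner and Nickel [2], whose running time is assessed experimentally.

Two difficulties thus remain. A general norm gives no control on the number of candidates, and even the simplest norms give about $n^4$ of them. In this paper we show that both can be overcome when the weights, which are estimates in any application, contain some random noise. This is the smoothed analysis of Spielman and Teng [17]. The closest result known to us is that of Har-Peled and Raichel [10]. They bound the expected size of the Euclidean Voronoi diagram with random multiplicative weights, which corresponds to the maxmin criterion.

We prove that, for a fixed level of noise, the set of [7] has expected size $\mathcal O(mn^2+n^4)$, with a constant independent of the norm (Theorem 1). For a criterion chosen in advance, only about $n^3$ points of the plane are strict local maxima (Theorem 2). The reason is that sites with consecutive ranks appear in either order with comparable probability. The gradient of the objective therefore behaves like a sum of vectors with random signs, and is seldom small.

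The same effect drives a subdivision algorithm whose expected running time is polynomial for every norm (Theorem 3). For polygonal, elliptical and $\ell_p$ norms it replaces the term $n^4$ by $n^{7/2+\varepsilon}$ (Theorem 4). We know of no earlier algorithm for arbitrary criteria with an exponent below 4, in the worst case or on average. The algorithm is correct for all weights, but all the bounds above are bounds on expectations.

## 2. The problem statement and the perturbation model

Let $S$ be a closed and bounded polygon with $m$ vertices, let $P_1,\dots,P_n$ be distinct sites with $n\ge2$, and let $k_1,\dots,k_n\ge0$. Put $d_i(x)=\|x-P_i\|$ and $D_i=w_id_i$, where $w_i>0$. The *ordered anti-Weber problem* (OAWP) is to maximize over $S$ the function

$$f(x)=\sum_{j=1}^n k_jD_{\sigma(j)}(x),\qquad D_{\sigma(1)}(x)\le\dots\le D_{\sigma(n)}(x).$$

Ties are broken by index, and the site $\sigma(j)$ is said to have *rank* $j$ at $x$.

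The *weighted bisector* of two sites is $WB(a,b)=\{x: D_a(x)=D_b(x)\}$. It is shown in [7] that an optimal solution belongs to $C=V\cup W\cup I$, where:

- $V$ is the set of vertices of $S$.
- $W$ consists of the boundary points of $S$ that lie on a weighted bisector.
- $I$ consists of the interior points of $S$ that lie on the weighted bisectors of two different pairs.

Let $\phi\ge1$. We call the weights *$\phi$-smooth* if the variables $\xi_i=\ln w_i$ are independent and have positive densities $p_i$ with

$$|\ln p_i(s)-\ln p_i(t)|\le\phi|s-t|\qquad\text{for all } s,t.$$

Integrating $p_i(t)\ge p_i(s)e^{-\phi|s-t|}$ gives $p_i\le\phi/2$. For example, arbitrary nominal weights may be multiplied by $e^{\zeta_i}$, where the $\zeta_i$ are independent Laplace variables of scale $1/\phi$. The norm, the sites, $S$ and $k$ are fixed before the weights are drawn.

Log-normal noise is also covered. Take a normal density with standard deviation $\nu\le1$, and continue its logarithm by tangents beyond $\sqrt{2\ln n}$ standard deviations. The resulting function dominates the density and has integral at most $1+1/n$. Hence all our upper bounds hold for this noise with $\phi=\sqrt{2\ln n}/\nu$, up to a factor $e$.

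We write $|\cdot|$ for the Euclidean norm and $u\times u'$ for the determinant of two vectors. In coordinates given by an Auerbach basis we have

$$|x|_\infty\le\|x\|\le2|x|_\infty,$$

and we assume this throughout. For $x\ne P_i$, let $u_i=u_i(x)$ be a subgradient of $d_i$ at $x$ divided by $d_i(x)$. Thus $u_i=\nabla\ln d_i$ almost everywhere.

We use the area formula [5]. If $\Psi$ is a locally Lipschitz map from an open subset of $\mathbb R^r$ to $\mathbb R^r$ and $h\ge0$ is measurable, then

$$\int\sum_{x\in\Psi^{-1}(y)}h(x)\,dy=\int h(x)\,|\det\Psi'(x)|\,dx. \tag{1}$$

In particular, for almost every $y$, the map $\Psi$ has an invertible derivative at each point of $\Psi^{-1}(y)$, and so these points are isolated.

## 3. The dominating set of candidate points

The first lemma shows why the norm plays no role. The area computed in its proof is well known; see Passare [14].

**Lemma 1.** *Let $a\ne b$ and $r=\|P_a-P_b\|$. For any norm,*

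$$\int_{\mathbb R^2}|u_a\times u_b|\,dx\le\pi^2 .$$

*The points where $d_a$ or $d_b$ lies outside $[r/n,\,nr]$ contribute $\mathcal O(1/n)$ to the integral.*

**Proof.** Apply (1) to $\Psi=(\ln(d_a/r),\ln(d_b/r))$. The intersection of two different circles of a normed plane is a union of two segments, each of which may be a point or empty [12]. Hence almost every value has at most two preimages.

By the triangle inequality, the image lies in the set of pairs $(s,t)$ such that $e^s,e^t,1$ are the sides of a possibly degenerate triangle. The part of this set where the longest side is $1$ has area $\int_{-\infty}^0-\ln(1-e^s)\,ds=\pi^2/6$. The other two parts are its images under linear maps of determinant $\pm1$. The total area is therefore $\pi^2/2$, which gives the first claim.

For $|s|\ge\ln 2$, the section of the set at $s$ has length $\mathcal O(e^{-|s|})$, and the same holds for $t$. This gives the second claim. □

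Let us now consider the boundary of $S$.

**Lemma 2.** *For $\phi$-smooth weights, a fixed line contains $\mathcal O(\phi)$ points of $WB(a,b)$ in expectation.*

**Proof.** Parametrize the line with unit speed in the norm, and let $r=\|P_a-P_b\|$ and $\psi=\ln d_a-\ln d_b$. We count the solutions of $\psi=\xi_b-\xi_a$. The right-hand side has density at most $\phi/2$.

Cut the line at a minimizer of $d_a$, at a minimizer of $d_b$, and at the ends of the intervals $\{d_a<r/2\}$ and $\{d_b<r/2\}$. This leaves at most seven pieces, and both distances are monotone on each. Let $V^+$ and $V^-$ be the total increase and total decrease of $\psi$ on a piece. Upward and downward crossings of a level alternate. So by (1) the expected number of solutions on the piece is at most $1+\phi\min\{V^+,V^-\}$. Three cases may occur:

- The distances are monotone in opposite directions. Then the minimum is $0$.
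- One distance is below $r/2$. Then the other stays in $[r/2,3r/2]$, and the minimum is at most $\ln3$.
- Both distances are at least $r/2$ and, after reversing the line if necessary, non-decreasing from the left end $t_0$ of the piece. Their ratio lies in $[1/3,3]$, and so
$$|\psi'|\le\frac{|d_a'-d_b'|}{d_a}+\frac{r\,d_b'}{d_ad_b}\le\frac{(1-d_a')+(1-d_b')}{d_a(t_0)}+\frac{3r\,d_b'}{d_b^2}.$$
The triangle inequality gives $\int_{t_0}^t(1-d_i')\le2d_i(t_0)$. Hence $V^++V^-\le14$. □

**Theorem 1.** *For any norm and $\phi$-smooth weights, the set $C$ is almost surely finite, and*

$$\mathbb E|C|\le\frac{\pi^2}{8}\,\phi^2n^4+\mathcal O(\phi mn^2),$$

*where the implied constant is absolute.*

**Proof.** Lemma 2 takes care of $W$. Let $\{a,b\}\ne\{a',b'\}$. The common points of the two bisectors are the solutions of

$$(\ln d_a-\ln d_b,\ \ln d_{a'}-\ln d_{b'})=(\xi_b-\xi_a,\ \xi_{b'}-\xi_{a'}).$$

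Each pair has an index that is not in the other pair, so the right-hand side has density at most $\phi^2/4$. The Jacobian $(u_a-u_b)\times(u_{a'}-u_{b'})$ is a sum of at most four terms of the kind in Lemma 1. By (1),

$$\mathbb E\,|WB(a,b)\cap WB(a',b')|\le\pi^2\phi^2. \tag{2}$$

There are at most $n^4/8$ choices of two pairs. □

## 4. Exchanges between consecutive ranks

Fix a point $x$ that is not a site. The values $v_i=\ln D_i(x)$ are independent and have $\phi$-Lipschitz log-densities. Write $v_{(j)}=v_{\sigma(j)}$, with $v_{(0)}=-\infty$ and $v_{(n+1)}=+\infty$, and put

$$G=\sum_{j=1}^nk_je^{v_{(j)}}u_{\sigma(j)},\qquad z_j=(k_j-k_{j+1})\,e^{v_{(j+1)}}\,(u_{\sigma(j)}-u_{\sigma(j+1)}).$$

The vector $G$ is a subgradient of the objective with the ranks frozen at $x$. It changes by $-z_j$ when two tied sites exchange the ranks $j$ and $j+1$. In this section the $u_i$ may be arbitrary fixed vectors.

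Call $J\subset\{1,\dots,n-1\}$ *sparse* if its elements differ by at least 3. For $j\in J$, the two sites of ranks $j$ and $j+1$ form the *couple* $j$. Let $\mathcal F_J$ be the following information: the unordered pair of sites in each couple, and the site and the value at each remaining rank.

Given $\mathcal F_J$, the values of the sites in the couples are independent. Those in the couple $j$ have their original laws conditioned on the interval

$$A_j=(v_{(j-1)},v_{(j+2)}).$$

A density changes by a factor of at most $e$ over a distance $1/\phi$. Hence these conditional densities are $\mathcal O(\lambda_j)$, where $\lambda_j=\max\{\phi,1/|A_j|\}$.

The couple is *short* if $|A_j|\le1/\phi$, and *long* otherwise. Let $a<b$ be its sites and $X_j$ its contribution to $G$. For a short couple put

$$\bar z_j=(k_j-k_{j+1})\,e^{\inf A_j}(u_a-u_b).$$

This vector is determined by $\mathcal F_J$, and $z_j$ equals $\bar z_j$ times a factor of modulus at most $e$.

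**Lemma 3.** *Let $J$ be sparse.*

(i) *For $\rho\in\mathbb R^n_{\ge0}$ put $q_j=\lambda_j(\rho_a+\rho_b)$, where $a,b$ are the sites of the couple $j$. Then*
$$\mathbb E\sum_{j\in J}q_j^2=\mathcal O(n^2\phi^2|\rho|^2)\qquad\text{and}\qquad\sum_{j\text{ long}}q_j\le\phi\sqrt n\,|\rho|.$$

(ii) *Given $\mathcal F_J$, the law of $X_j$ for a short couple is a mixture with a component of weight $c_0=e^{-2}/16$ of the form $Y+\epsilon\theta\bar z_j$. Here $|\theta|\ge1/4$, and $\epsilon$ is a fair sign independent of $(Y,\theta)$.*

**Proof.** (i) Let $R_i$ be the distance from $v_i$ to the third nearest of the other values, or $\infty$ if there is none. Then $\Pr(R_i\le t)\le(n\phi t)^3$, so $\Lambda_i=\max\{\phi,1/R_i\}$ satisfies

$$\mathbb E\Lambda_i^2=\mathcal O(n^2\phi^2). \tag{3}$$

If $A_j$ is bounded, its closure contains four of the values. Hence $\lambda_j\le\min\{\Lambda_a,\Lambda_b\}$, and the first bound follows. The second holds because $\lambda_j=\phi$ for long couples.

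(ii) We may assume $\bar z_j\ne0$. If the two values are $s<s'$, the two ways of assigning them to $a$ and $b$ give contributions that differ by $(k_je^s-k_{j+1}e^{s'})(u_a-u_b)$. Call the gap $s'-s$ *bad* if

$$|k_je^s-k_{j+1}e^{s'}|<\tfrac12|k_j-k_{j+1}|\,e^s.$$

This requires $k_j>k_{j+1}>0$ and $e^{s'-s}-1\in(\beta/2,3\beta/2)$, where $\beta=k_j/k_{j+1}-1$. By concavity of the logarithm, the bad gaps lie in an interval of the form $(t,3t)$. Such an interval misses either $[0,|A_j|/4]$ or $[3|A_j|/4,|A_j|]$.

So the pairs $(v_a,v_b)$ whose gap is not bad form a symmetric subset of $A_j^2$ of relative area at least $1/16$. The conditional density of $(v_a,v_b)$ is at least $e^{-2}|A_j|^{-2}$. The uniform law on this subset gives the required component. □

We now derive two estimates of the Littlewood–Offord type [3]. The first uses the Kolmogorov–Rogozin inequality (see [4]): if each of $N$ independent real variables falls in any interval of length $\ell$ with probability at most $1-c$, then their sum falls in any such interval with probability $\mathcal O((cN)^{-1/2})$.

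**Lemma 4.** *Let $\rho\in\mathbb R^n_{\ge0}$, and let $M$ be the set of indices $j<n$ with $v_{(j+1)}-v_{(j)}\le2(\rho_{\sigma(j)}+\rho_{\sigma(j+1)})$. Then*

$$\Pr\Big(|G|<6\sum_{j\in M}|z_j|\Big)=\mathcal O(n\phi|\rho|\log^2n).$$

**Proof.** Split $\{1,\dots,n-1\}$ into three sparse sets according to the residues modulo 3. For each of them we have $\Pr(j\in M\mid\mathcal F_J)=\mathcal O(q_j)$. By Lemma 3(i), $M$ contains a long couple with probability $\mathcal O(\phi\sqrt n|\rho|)$, and we may disregard this event.

For each $J$, list the short couples by decreasing $|\bar z_j|$. Let $\mathcal G_r$ consist of those in positions $2^r,\dots,2^{r+1}-1$. Let $\ell_r$ be the largest $|\bar z_j|$ in $\mathcal G_r$, and let $m_r=|M\cap\mathcal G_r|$. There are $\mathcal O(\log n)$ groups in all. So the event of the lemma implies that, for some $J$ and $r$,

$$|G|<Km_r\ell_r,\qquad\text{where } K=\mathcal O(\log n). \tag{4}$$

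Condition on $\mathcal F_J$ and on all couples except the first $2^r-1$ in the list. This determines $m_r$, and we may assume $m_r\ell_r>0$. For at least half of the free couples, one and the same coordinate of $\bar z_j$ has modulus at least $\ell_r/\sqrt2$. By Lemma 3(ii), this coordinate of $X_j$ falls in any interval of length $\ell_r/3$ with probability at most $1-c_0/2$. Hence (4) has conditional probability $\mathcal O(Km_r2^{-r/2})$; for $r=0$ this is trivial.

Given $\mathcal F_J$ only, the probability of (4) is therefore

$$\mathcal O\Big(K2^{-r/2}\sum_{j\in\mathcal G_r}q_j\Big)=\mathcal O\Big(K\Big(\sum_{j\in J}q_j^2\Big)^{1/2}\Big).$$

Sum over the groups and apply Lemma 3(i). □

The second estimate is two-dimensional, and uses the Fourier method of Esseen [4] and Halász [8]. Let $\omega(Z)$ be the largest probability that a random vector $Z\in\mathbb R^2$ lies in a translate of $[-1,1]^2$, and let $\chi_Z$ be its characteristic function. Esseen's inequality states that

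$$\omega(Z)=\mathcal O\Big(\int_{[-1,1]^2}|\chi_Z|\Big).$$

If $\chi_Z\ge0$, the integral is in turn $\mathcal O(\omega(Z))$, because $\int\chi_Z(\tau)e^{-|\tau|^2/2}d\tau=2\pi\,\mathbb Ee^{-|Z|^2/2}$.

Condition on $\mathcal F_J$. For two short couples with $\bar z_j\times\bar z_{j'}\ne0$, consider the parallelogram

$$\Pi_{jj'}=[-3,3]\,\bar z_j+[-3,3]\,\bar z_{j'}.$$

Let $\omega_{jj'}$ be the largest probability that $\sum_{l\in J\setminus\{j,j'\}}X_l$ lies in a translate of $\Pi_{jj'}$.

**Lemma 5.** *The sum of $\omega_{jj'}^2$ over all such pairs is $\mathcal O(\log^2n)$.*

**Proof.** From the short couples, repeatedly remove two that maximize $|\bar z_l\times\bar z_{l'}|$, as long as this maximum is positive. By Cramer's rule, each remaining vector is a combination of the two removed ones with coefficients in $[-1,1]$.

At least one of $j,j'$ is removed. Suppose that $j$ is removed at step $t$ and that $j'$ is not removed earlier. List the short couples $l\neq j$ by decreasing $|\bar z_j\times\bar z_l|$, and let $t'$ be the position of $j'$. It suffices to prove

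$$\omega_{jj'}=\mathcal O\big((tt')^{-1/2}\big), \tag{5}$$

since at most two pairs have the same $(t,t')$.

Choose coordinates in which $\Pi_{jj'}=[-1,1]^2$, and put $\psi_y(\tau)=1-\cos\langle\tau,y\rangle$. Lemma 3(ii) and the inequality $|\cos\alpha|\le1-(1-\cos2\alpha)/4$ give

$$|\chi_{X_l}|\le\exp\big(-\tfrac{c_0}4\,\mathbb E_\theta\,\psi_{2\theta\bar z_l}\big)$$

for each short couple.

Choose uniformly one of the $t-1$ pairs removed before $j$, and one of the $t'-1$ couples listed before $j'$. Let $y_1,y_2$ and $y_3$ be the corresponding random vectors $2\theta\bar z_l$. If $t=1$, take $y_1=\bar z_j$ and $y_2=\bar z_{j'}$; if $t'=1$, take $y_3=\bar z_{j'}$. Each couple occurs at most twice in the two collections. By Jensen's inequality,

$$\prod_{l\ne j,j'}|\chi_{X_l}|\le\mathbb E\exp\Big(-\tfrac{c_0}8\big[(t-1)(\psi_{y_1}+\psi_{y_2})+(t'-1)\psi_{y_3}\big]\Big).$$

For fixed $y_1,y_2,y_3$, the exponential is the characteristic function of $Z=N_1y_1+N_2y_2+N_3y_3$, where the $N_i$ are independent symmetrized Poisson variables. The largest atoms of $N_1$ and $N_2$ are $\mathcal O(t^{-1/2})$, and that of $N_3$ is $\mathcal O(t'^{-1/2})$. By the two inequalities quoted before the lemma, it remains to bound $\omega(Z)$.

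Suppose that $Z$ lies in a given translate of $\Pi_{jj'}$. The points of $\Pi_{jj'}$ have coordinates $\mathcal O(1)$ in the basis $y_1,y_2$. So $(N_1,N_2)$ is within $\mathcal O(1)$ of a fixed line, which has probability $\mathcal O(t^{-1/2})$. Also $|\bar z_j\times y_3|\ge\frac12|\bar z_j\times\bar z_{j'}|$. So for each $(N_1,N_2)$ only $\mathcal O(1)$ values of $N_3$ are possible. This proves (5). □

## 5. The number of local maxima

Let $\Delta$ be the *spread* of the sites, that is, the ratio of the largest to the smallest distance between them.

**Theorem 2.** *For any norm, any fixed criterion and $\phi$-smooth weights, the expected number of strict local maxima of $f$ in $\mathbb R^2$ is*

$$\mathcal O\big(\phi^2n^3\log n\,\log(n\Delta)\big),$$

*where the implied constant is absolute.*

**Proof.** Suppose that near $x$ the function $f$ always agrees with one of two convex functions, both equal to $f(x)$ at $x$. Some direction has non-negative inner product with a subgradient of each. So $x$ is not a strict local maximum.

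By (2), the expected number of points where three sites are tied is $\mathcal O(\phi^2n^3)$. Every other strict local maximum thus has two disjoint tied pairs $\{a,b\}$ and $\{a',b'\}$, at ranks $j,j+1$ and $j',j'+1$, with

$$k_j\ne k_{j+1},\qquad k_{j'}\ne k_{j'+1}. \tag{6}$$

Suppose that there are no further ties and that all the $d_i$ are differentiable at $x$. The derivative of $f$ in a direction $y$ is then at least $\langle G,y\rangle-|\langle z_j,y\rangle|-|\langle z_{j'},y\rangle|$. At a local maximum this is non-positive for all $y$, and so

$$G\in[-1,1]\,z_j+[-1,1]\,z_{j'}. \tag{7}$$

Fix all weights except $w_a$ and $w_{a'}$. The two ties say that the map $(\ln(D_b/d_a),\ln(D_{b'}/d_{a'}))$ takes the value $(\xi_a,\xi_{a'})$. Apply (1) to this map, average over the other weights, and sum over the pairs. Further ties and points of non-differentiability give null sets in the resulting integrals. So the expected number of these maxima is at most $\int\mathcal D(x)\,dx$, where

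$$\mathcal D(x)=\sum_{j'\ge j+2}\ \int_{H_{jj'}}\big|(u_a-u_b)\times(u_{a'}-u_{b'})\big|\;\mathbf 1_{(6),(7)}\;p_x(v)\,dv.$$

Here $p_x$ is the joint density of the $v_i$. The set $H_{jj'}$ consists of the vectors $v$ whose only ties are at ranks $j,j+1$ and $j',j'+1$, and $dv$ is Lebesgue measure in their $n-2$ distinct values.

Put $\rho_i=|u_i|$. We claim that

$$\mathcal D(x)=\mathcal O(n^2\phi^2|\rho|^2\log n). \tag{8}$$

*Terms with $j'=j+2$.* Condition on the set of four sites at ranks $j,\dots,j+3$, and on the sites and values at all other ranks. The four values are then independent, with densities $\mathcal O(\lambda)$, where $\lambda=\max\{\phi,1/(v_{(j+4)}-v_{(j-1)})\}$. So the conditional density has integral $\mathcal O(\lambda^2)$ over the double ties. The determinant is at most a constant times the sum of the four numbers $\rho_i^2$, and $\lambda\le\Lambda_i$ for each of the four sites. A site belongs to at most four such windows of ranks. By (3), these terms contribute $\mathcal O(n^2\phi^2|\rho|^2)$.

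*Terms with $j'\ge j+3$.* Toss a fair coin for each integer. Put $j\in\{1,\dots,n-1\}$ in $J$ if its coin shows heads and the next two show tails. Then $J$ is sparse, and it contains both $j$ and $j'$ with probability $1/64$. It is therefore enough to bound the terms with $j,j'$ in a fixed sparse set.

Condition on $\mathcal F_J$. The density of the couple $j$ has integral $\mathcal O(\lambda_j)$ over the diagonal $v_a=v_b$. The determinant is at most $(\rho_a+\rho_b)(\rho_{a'}+\rho_{b'})$. So the term $(j,j')$ is $\mathcal O(q_jq_{j'})$. By Lemma 3(i), the terms involving a long couple add up to

$$\mathcal O\Big(\phi\sqrt n\,|\rho|\cdot\sqrt n\,\Big(\sum_jq_j^2\Big)^{1/2}\Big).$$

If both couples are short and the term is non-zero, then $\bar z_j\times\bar z_{j'}\neq0$ by (6). Once the two tied values are given, (7) confines the sum of the other $X_l$ to a translate of $\Pi_{jj'}$. So the term is $\mathcal O(q_jq_{j'}\omega_{jj'})$. By the Cauchy–Schwarz inequality and Lemma 5, these terms add up to $\mathcal O(\log n\sum_jq_j^2)$. Taking expectations with Lemma 3(i) proves (8).

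*Integration over $x$.* The value $\mathcal D(x)$ does not change if a linear map of determinant 1 is applied to all the $u_i$. The infimum of $\sum|u_i|^2$ over such maps is $2(\det\sum u_iu_i^{T})^{1/2}$. By the Cauchy–Binet formula, we may thus replace $|\rho|^2$ in (8) by

$$\Big(\sum_{a<b}(u_a\times u_b)^2\Big)^{1/2}. \tag{9}$$

Let $r_0$ be the smallest distance between two sites, and let $U(x)$ be the set of sites with $d_i(x)\in[r_0/n,\,n\Delta r_0]$. Then (9) is at most

$$\sum_{i\in U(x)}|u_i|^2+\sum_{\{a,b\}\not\subset U(x)}|u_a\times u_b|.$$

Since $|u_i|=\mathcal O(1/d_i)$, the first sum has integral $\mathcal O(n\log(n\Delta))$. By Lemma 1, the second has integral $\mathcal O(n)$. □

## 6. The algorithm

Scale the data so that $S$ and the sites lie in $[0,1]^2$. Put $\Gamma=\max_iw_i\cdot\sum_jk_j$, which we assume positive. Then $f$ is $2\Gamma$-Lipschitz for $|\cdot|_\infty$. Let $L\ge\log_2(mn)$ be an integer, and put $\gamma=2^{-L}\Gamma$.

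The algorithm keeps a sum $\sum_i\alpha_id_i$ with coefficients $\alpha_i\ge0$. A *step* is one of the following:

- an arithmetic operation or comparison on real numbers;
- an evaluation of the norm;
- a change of one coefficient $\alpha_i$;
- an evaluation of the sum at a point of $[0,1]^2$, with error at most $2^{-cL}\sum\alpha_i$ for a suitable constant $c$.

We first treat small regions in which few ranks vary.

**Lemma 6.** *Let $R\subset[0,1]^2$ be a convex polygon with $\mathcal O(1)$ vertices. Suppose that all but $\mathcal O(1)$ sites have constant rank on $R$, and that the kept sum has the corresponding coefficients $\alpha_i=k_{\mathrm{rank}(i)}w_i$. Then a point of $R$ with value at least $\max_Rf-\mathcal O(\gamma)$ can be found in $L^{\mathcal O(1)}$ steps.*

**Proof.** On $R$, the continuous function $f(y)+\gamma|y|^2$ agrees at each point with one of $\mathcal O(1)$ convex functions

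$$g_\sigma(y)=\sum_jk_jD_{\sigma(j)}(y)+\gamma|y|^2.$$

Let $y^*$ maximize it, and let $F$ be the face of $R$ that has $y^*$ in its relative interior. Let $\Sigma$ be the set of those $\sigma$ for which it agrees with $g_\sigma$ at $y^*$.

We claim that $y^*$ minimizes $h=\max_{\sigma\in\Sigma}g_\sigma$ on $F$. If $h(y)<h(y^*)$ for some $y\in F$, then by convexity every $g_\sigma$ with $\sigma\in\Sigma$ exceeds $h(y^*)$ at $y^*+t(y^*-y)$ for $t>0$. For small $t$ this contradicts the choice of $y^*$.

It follows that $h(y)\ge h(y^*)+\gamma|y-y^*|^2$ on $F$. So minimizing $h$ within $4^{-L}\gamma$ locates $y^*$ within $2^{-L}$. A Lipschitz convex function on a square can be minimized to $\mathcal O(L)$ bits with $\mathcal O(L^2)$ approximate evaluations [1, Section 3.1]. The constraint $y\in F$ is handled by adding a multiple of the distance to $F$ and projecting the result. Try all $F$ and $\Sigma$, and keep the best point. □

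Consider a dyadic square $Q$ with center $x$ and side $\delta$, and let $Q^*$ be the concentric square of side $2\delta$. On $Q^*$, the function $D_i$ stays in the interval

$$[D_i(x)-2w_i\delta,\ D_i(x)+2w_i\delta].$$

Two sites *overlap* if their intervals meet. A site is *active* if it overlaps another one. Inactive sites have constant rank on $Q^*$. The intervals of a child of $Q$ are contained in those of $Q$, so inactive sites remain inactive.

Let $g=\sum_jk_jD_{\sigma(j)}$ be the convex function obtained by freezing the ranks at $x$, and put

$$\mu=\max_{y}g(y)-g(x),$$

where $y$ ranges over the corners of $Q^*$.

We call $Q$ *simple* if each site overlaps at most one other. In that case an overlapping pair $a,b$ has consecutive ranks $j,j+1$ at $x$, and occupies these two ranks throughout $Q^*$. Hence on $Q^*$

$$f=g-\sum(k_j-k_{j+1})(D_a-D_b)^+,$$

where the sum is over the overlapping pairs. By convexity, $D_b(y)\ge2D_b(x)-D_b(2x-y)$. So $|f-g|\le\eta$ on $Q^*$, where

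$$\eta=\sum|k_j-k_{j+1}|\,\max_y\big(D_a(y)+D_b(2x-y)-2D_b(x)\big)^+.$$

The expression being maximized is convex in $y$, so again only the four corners are needed.

Fix $0<\varepsilon\le1/2$ and put $q=2+\lceil2/\varepsilon\rceil$. Triangulate $S$. For each triangle $T$, apply the following steps depth-first, starting from $Q=[0,1]^2$.

**Step 1.** If $Q\cap T$ is empty, stop. Otherwise sort at $x$ the sites that were active in the parent square (all sites at the root). Update the ranks, the function $g$ and the list of active sites.

**Step 2.** If $Q$ has side $2^{-L}$, record a point of $Q\cap T$ and stop. If fewer than $2q$ sites are active, record the point of $Q\cap T$ given by Lemma 6 and stop.

**Step 3.** If $Q$ is simple and $Q^*\subset T$, compute $\eta$ and a number $\tilde\mu$ with $|\tilde\mu-\mu|\le\gamma$. If $\tilde\mu\ge4\eta-\gamma$, record the corners of $Q^*$ and stop.

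**Step 4.** Split $Q$ into four squares and process each of them.

The objective is evaluated at a recorded point by sorting the active sites there. Changes of coefficients are undone on backtracking. The output is the best recorded point. The algorithm does not need to know $\phi$.

For the analysis, put

$$\rho_i=\frac{2\delta}{d_i(x)},\qquad \kappa_i=\sum_{y}\frac{d_i(y)-d_i(x)}{d_i(x)},\qquad B(Q)=n^2\phi^2\sum_i(\rho_i^2+\kappa_i),$$

where $y$ ranges over the corners of $Q^*$. We call $Q$ *far* if $d_i(x)\ge4\delta$ for all $i$, so that $\rho_i\le1/2$.

**Lemma 7.** *For a fixed far square and $\phi$-smooth weights, the probability that $Q$ is not simple, or is simple with $\mu<4\eta$, is $\mathcal O(\sqrt{B(Q)}\log^2n)$.*

**Proof.** We may assume $B=B(Q)\le1$. If $a$ and $b$ overlap, then $|v_a-v_b|\le2(\rho_a+\rho_b)$. Given the other values, this has probability at most $2\phi(\rho_a+\rho_b)$. So $Q$ fails to be simple with probability at most

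$$4\phi^2\sum_{a,b,b'}(\rho_a+\rho_b)(\rho_a+\rho_{b'})=\mathcal O(B).$$

The probability that $|v_a-v_b|<6(\kappa_a+\kappa_b)$ for some pair is also $\mathcal O(B)$. Suppose that neither event occurs.

At a corner $y$, write $d_i(y)/d_i(x)=1+\langle u_i,y-x\rangle+r_i(y)$. The four numbers $r_i(y)$ are non-negative and add up to $\kappa_i$. For an overlapping pair with $v_a\le v_b$, we have

$$\frac{D_a(y)+D_b(2x-y)-2D_b(x)}{D_b(x)}=\langle u_a-u_b,y-x\rangle+r_a(y)+r_b(2x-y)-(1-e^{v_a-v_b})\frac{d_a(y)}{d_a(x)}.$$

Here $v_b-v_a\le2$ and $d_a(y)/d_a(x)\ge1/2$. So the subtracted term is at least $(v_b-v_a)/6\ge\kappa_a+\kappa_b$, and the whole expression is at most $\sqrt2\,\delta|u_a-u_b|$.

It follows that $\eta\le\sqrt2\,\delta\sum_{j\in M}|z_j|$, with $M$ as in Lemma 4. On the other hand $\mu\ge\delta|G|$, because $G$ is a subgradient of $g$ at $x$. Thus $\mu<4\eta$ implies the event of Lemma 4. Finally, $n\phi|\rho|\le\sqrt B$. □

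**Theorem 3.** *For any norm and any positive weights, the algorithm returns a point of $S$ with value at least $\max_Sf-\mathcal O(2^{-L}\Gamma)$. For any fixed criterion and $\phi$-smooth weights, its expected number of steps is at most*

$$(\phi mn^2+\phi^2n^{7/2})\,n^\varepsilon L^{\mathcal O(1)}, \tag{10}$$

*up to a constant depending only on $\varepsilon$. In particular, the expected number of arithmetic operations and norm evaluations is $\mathcal O(n)$ times this bound.*

**Proof.** Consider a triangle and a terminal square that contain an optimal point. If the algorithm stops there in Step 2, it records a point that is optimal within $\mathcal O(\gamma)$. If it stops in Step 3, then $\mu\ge4\eta-2\gamma$. Each point of $Q$ is the midpoint of $x$ and a point of $Q^*$, so on $Q$ we have

$$f\le g(x)+\mu/2+\eta\le g(x)+\mu-\eta+\gamma.$$

One of the recorded corners has value at least $g(x)+\mu-\eta$. This proves the first claim.

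Let $t(Q)$ be the number of active sites. If $Q$ is split, Steps 1–3 for its children take $t(Q)L^{\mathcal O(1)}$ steps. The triangulation and the roots take $mnL^{\mathcal O(1)}$ steps. At each depth only $\mathcal O(n)$ squares are not far, and they account for $mn^2L^{\mathcal O(1)}$ steps in all. It remains to bound the sum, over triangles and far squares, of

$$E(Q)=\mathbb E\big[t(Q)\,\mathbf 1_{Q\text{ is split}}\big].$$

Put $\tau=\tau(Q)=2n\phi\sum_i\rho_i$, so that $\tau\le2\sqrt{nB}$. If $t(Q)\ge2r$, the graph of overlaps contains a forest with $r$ edges. By removing leaves one at a time, we see that a given forest occurs with probability at most $\prod2\phi(\rho_a+\rho_b)$, the product being over its edges. Therefore

$$\Pr(t(Q)\ge2r)\le\tau^r/r!. \tag{11}$$

Two cases may occur:

- If $\tau\le n^{-\varepsilon}$, then splitting requires $t(Q)\ge2q$. So $E(Q)\le n\tau^q\le\tau^2/n\le\min\{\tau,4B\}$.
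- If $\tau>n^{-\varepsilon}$, take $r=\lceil2e\tau+2\log_2n\rceil=\mathcal O(n^\varepsilon L\tau)$. Then (11) is at most $n^{-2}$, and so $E(Q)\le2r\Pr(Q\text{ is split})+1/n$. Moreover $1/n\le\min\{\tau,4n^{2\varepsilon}B\}$.

In both cases we obtain

$$E(Q)=\mathcal O(n^\varepsilon L\,\tau(Q)). \tag{12}$$

If $Q^*\subset T$, then $Q$ can be split only in the event of Lemma 7. Using $\tau\le2\sqrt{nB}$, we then also obtain

$$E(Q)=\mathcal O(n^{1/2+\varepsilon}L^3B(Q)). \tag{13}$$

Fix a depth and a site $i$, and group the far squares by the dyadic range $[R,2R]$ that contains $d_i(x)$. There are $\mathcal O(L)$ ranges. In each range the following bounds hold:

- There are $\mathcal O(R^2/\delta^2)$ squares, so $\sum\rho_i^2=\mathcal O(1)$.
- Only $\mathcal O(R/\delta)$ of them have $Q^*$ meeting a given line, and for these $\sum\rho_i=\mathcal O(1)$.
- The number $d_i(x)\kappa_i$ is a sum of two second differences of $d_i$ along the diagonals of the grid of centers. These are non-negative, and along each of the $\mathcal O(R/\delta)$ relevant diagonals they telescope to $\mathcal O(\delta)$. So $\sum\kappa_i=\mathcal O(1)$.

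Summing over the sites and the depths gives $\sum_QB(Q)=\mathcal O(\phi^2n^3L^2)$. A square has $Q^*\subset T$ for at most one triangle. So (13) yields the second term of (10).

Every other square that is split has $Q^*$ meeting a side of its triangle. For each of the $\mathcal O(m)$ sides, these squares satisfy $\sum\tau(Q)=\mathcal O(\phi n^2L^2)$. So (12) yields the first term. □

## 7. Two particular cases: polygonal and $\ell_p$ norms

The extra factor $n$ in Theorem 3 comes only from evaluating $\sum\alpha_id_i$ term by term. For the usual norms it can be avoided.

**Theorem 4.** *Fix $\varepsilon>0$ and a norm that is polygonal, elliptical, or $\ell_p$ with rational $p\ge1$. For any fixed criterion and $\phi$-smooth weights, the OAWP can be solved within $2^{-L}\Gamma$ with an expected number*

$$(\phi mn^2+\phi^2n^{7/2})\,n^\varepsilon L^{\mathcal O(1)}$$

*of arithmetic operations and norm evaluations.*

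**Proof.** Increase $L$ by a constant. By Theorem 3, it suffices to change a coefficient and to evaluate the sum in $L^{\mathcal O(1)}$ operations each.

A centrally symmetric polygon is a sum of segments. So a polygonal norm has the form $\|y\|=\sum_r|\langle e_r,y\rangle|$. For each $r$, keep the sites in a balanced tree ordered by $\langle e_r,P_i\rangle$, with the subtree sums of $\alpha_i$ and of $\alpha_i\langle e_r,P_i\rangle$. Both tasks then take $\mathcal O(\log n)$ operations.

A linear change of coordinates makes an elliptical norm Euclidean, so only $\ell_p$ remains. We use local expansions, as in the fast multipole method [6]. Let $L'=\mathcal O(L)$ be the required precision, and let $c_p>0$ be a small constant.

For each site and each coordinate, bisect $[0,1]$ into $\mathcal O(L')$ dyadic intervals. Each interval either has length at most $c_p$ times its distance to that coordinate of the site, or lies within $\mathcal O(2^{-L'})$ of it. On a product of two such intervals, $d_i$ agrees within $\mathcal O(2^{-L'})$ with

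$$\big(a_1^p(1+\theta_1)^p+a_2^p(1+\theta_2)^p\big)^{1/p}.$$

Here $\theta_r$ is affine in the $r$-th coordinate and $|\theta_r|\le c_p/2$. We take $a_r=0$ for intervals of the second kind. For small $c_p$ this function is holomorphic and bounded for complex $|\theta_r|\le c_p$. So its Taylor polynomial of degree $\mathcal O(L')$ has error $\mathcal O(2^{-L'})$.

For each dyadic rectangle that occurs, store in a search tree the sum of its polynomials multiplied by the $\alpha_i$. A change of one coefficient affects $\mathcal O(L^2)$ rectangles. An evaluation adds the polynomials of the $\mathcal O(L^2)$ dyadic rectangles that contain the point, with a fixed convention on their boundaries. □

## 8. An example

The following example shows that the powers of $n$ in Theorems 1 and 2 cannot be lowered. It uses the norm $|\cdot|_\infty$, which is linearly equivalent to the rectilinear norm.

**Proposition 1.** *There are instances with $\phi=10$, $m=4$, $\Delta=\mathcal O(n)$ and arbitrarily large $n$ in which $\mathbb E|C|=\Omega(n^4)$ and the expected number of strict local maxima is $\Omega(n^3)$.*

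**Proof.** Let $S=[-\frac12,\frac12]^2$ and $n=4N+4$. Put $w_i=\bar w_ie^{\zeta_i}$, where the $\zeta_i$ are independent with density $5e^{-10|t|}$.

The first family has $N+1$ equally spaced sites on each of the segments $\{\pm3\}\times[-1,1]$. On $S$ their distances are $3\pm x_1$. On each segment, $N$ *ordinary* sites have $\bar w_i=1$. The two remaining sites have $\bar w_i=N$ and $\bar w_i=N^2$. The second family is obtained by exchanging the coordinates and multiplying the $\bar w_i$ by $N^3$. The criterion consists of two copies of

$$(1,0,1,0,\dots,1,0,\;N^{-1/2},\;N^{-3/2}),$$

where the alternating part has length $2N$.

Two ordinary sites of the first family on opposite sides both have weights in $[1,1.1]$ with probability $\Omega(1)$. Their bisector then crosses $S$ vertically. The second family gives horizontal bisectors in the same way, independently. Hence $\mathbb E|C|=\Omega(N^4)$.

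With probability $1-\mathcal O(N^{-7/3})$ we have $|\zeta_i|\le\frac13\ln N$ for all $i$. For large $N$, sites with different $\bar w_i$ are then ranked on $S$ according to $\bar w_i$. In that event

$$f(x)=F_1(x_1)+N^3F_2(x_2),$$

where $F_1$ and $F_2$ are the independent and identically distributed piecewise linear functions defined by this ranking. Each has at most $N^2$ breakpoints, so the exceptional event affects the expected count by $\mathcal O(N^{5/3})$. It thus suffices to show that $F_1'$ changes sign $\Omega(N^{3/2})$ times in expectation.

We have $F_1'=H+\sqrt N\,Z$. Here $H$ is the sum of the slopes $\pm w_i$ of the ordinary sites of odd rank. The variable $Z$ is a difference of two of the $e^{\zeta_i}$. It is independent of $H$, and its density is bounded below on compact sets.

At any fixed point, $\mathbb EH^2=\mathcal O(N)$. To see this, use the notation of Section 4 with scalar $u_i$ and write

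$$2H=\sum_i\pm w_i+\sum_lY_l,\qquad Y_l=e^{s}u_{\sigma(2l-1)}-e^{s'}u_{\sigma(2l)},$$

where $s=v_{(2l-1)}$ and $s'=v_{(2l)}$. The first sum has mean zero and variance $\mathcal O(N)$.

Given the sorted values and the unordered pairs at ranks $2l-1,2l$, the $Y_l$ are independent. The two possible values of $Y_l$ are $\mathcal O(e^{s'})$, and their sum is $\mathcal O(e^{s'}-e^s)$. Their probabilities are $\frac12+\mathcal O(\min\{1,s'-s\})$. So $Y_l$ has conditional mean $\mathcal O(e^{s'}-e^s)$. These means add up to $\mathcal O(\max w_i)$, and the conditional variances add up to $\mathcal O(\sum w_i^2)$. The bound on $\mathbb EH^2$ follows.

Now fix two opposite ordinary sites with weights in $[1,1.1]$, and consider the point where they are tied. Deleting both sites preserves the parity of all other ranks. By the bound just proved, applied to the remaining sites, $|H|=\mathcal O(\sqrt N)$ next to this point with probability at least $1/2$. At the point, $H$ jumps by at least $2$. So the jump passes over $-\sqrt NZ$ with probability $\Omega(N^{-1/2})$. Summing over the $N^2$ pairs completes the proof. □

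On these instances, for moderate $L$, the algorithm is faster in expectation than any method that lists $C$. A gap remains between the $n^3$ local maxima and the $n^{7/2}$ steps used to search them. We also do not know whether an expected running time with exponent below 4 is possible for a norm given only by an evaluation oracle.
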